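# Near-Optimal Reduction of Boosting to Bagging

Claude

*Autonomous unpublished manuscript*

**Abstract.** Parallel Boosting algorithms run a weak learner on exponentially many subsamples, drawn from a few reweightings of the training set, and discard almost all of the resulting hypotheses. We ask how many reweightings are needed if nothing may be discarded, so that the final classifier is plain bagging. One always suffices, and the difficulty is to find it. For advantage $\gamma$, VC-dimension $d$ and $m$ examples, we find $k$ suitable reweightings with $\exp(O(d\ln m/(\gamma^2k)))$ calls to the weak learner, up to a polynomial factor. Our main result is a lower bound that holds with any number of rounds. When $d$ is at least polynomial in $k$, it matches this exponent up to a logarithmic factor and an arbitrarily small power of $k$.

## 1 Introduction

Boosting and bagging both train a base learner many times and let the results vote. AdaBoost [13] chooses each new weighting of the data after inspecting the previous hypothesis, and it can make a weak learner arbitrarily accurate. Bagging [4] draws all of its subsamples, or *bags*, independently from one distribution. It is trivially parallel, but it gains nothing if the learner returns the same mediocre hypothesis on almost every bag.

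Work on parallel Boosting [18, 20, 7] has brought the two methods close together. The algorithm of da Cunha, Høgsgaard and Larsen [7] draws all its bags from a few distributions, one per round. Its final vote, however, uses an exponentially small and carefully selected fraction of these bags. We ask whether a better choice of the distributions can make the selection unnecessary.

**Weak-to-Strong Learning.** Let $c\colon\mathcal X\to\{-1,1\}$ be a concept and $\mathcal H$ a hypothesis set of VC-dimension $d$. A *$\gamma$-weak learner* $\mathcal W$ receives a weighted sequence of examples labelled by $c$. It returns some $h\in\mathcal H$ with weighted error at most $1/2-\gamma$. It may be randomized, with finitely many possible answers to each input. We write $\mathcal W(T)$ for its answer on a uniformly weighted bag $T$. Given $m$ examples from a distribution $\mathcal D$, the goal is a classifier $h$ with small loss $\mathcal L_{\mathcal D}(h)=\Pr_{x\sim\mathcal D}[h(x)\ne c(x)]$.

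**Parallel Weak-to-Strong Learning.** An algorithm has parallel complexity $(p,t)$ if it calls $\mathcal W$ in $p$ rounds of $t$ calls. Karbasi and Larsen [18] introduced this model, and Lyu, Wu and Yang [20] obtained the first general tradeoff. The bounds of [7] show that, outside some extreme parameter ranges, the optimal tradeoff for loss $m^{-0.01}$ is
$$p\ln t=\Theta(d\ln m/\gamma^2).\tag{1}$$

**Bagging Plans.** The *bagged vote* of a distribution $D$ with bag size $n$ is
$$B_n(D)(x)=\mathbb E_{T\sim D^n}[\mathcal W(T)(x)].$$
A *$k$-plan* consists of distributions $D_1,\dots,D_k$, bag sizes $n_1,\dots,n_k$ and a probability vector $w$. Its vote is $g=\sum_aw_aB_{n_a}(D_a)$, its margin at $x$ is $c(x)g(x)$, and its loss is that of $\operatorname{sign}(g)$.

A plan can be executed without communication between machines. Each machine draws $a\sim w$ and trains on a fresh bag from $D_a$. If the plan has margins $\gamma/2$ on the training set, then by Hoeffding's inequality the unweighted vote of $O(\gamma^{-2}\ln(m/\delta))$ machines has margins $\gamma/4$ with probability $1-\delta$. A $1$-plan is ordinary bagging with example weights.

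**Our Contributions.** We nearly determine the cost of finding a good $k$-plan. We begin with the upper bound.

**Theorem 1.1.** *Let $\mathcal W$ be a $\gamma$-weak learner using a hypothesis set of VC-dimension $d$. For every $k\ge1$ there is an algorithm with parallel complexity $(k,t)$, where*
$$t=\exp\!\Big(O\Big(\frac{d\ln m}{\gamma^2k}\Big)\Big)\cdot O\Big(\frac{m+\ln(k/\delta)}{\gamma^6}\Big),$$
*that with probability at least $1-\delta$ outputs a $k$-plan with all training margins at least $\gamma/2$ and loss*
$$O\Big(\frac{d\ln(m)\ln(m/d)+\ln(1/\delta)}{\gamma^2m}\Big).$$
*If $k\ge8\gamma^{-2}\ln m$, then $t=O(\gamma^{-2}\ln(km/\delta))$ suffices.*

The exponent is that of (1), so demanding a plan costs only a polynomial factor. One would expect to do much better with more rounds. For example, one could first run AdaBoost and then try to merge its distributions. Our main result shows that additional rounds are of almost no help.

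**Theorem 1.2.** *There is a universal constant $C$ such that for every $\eta>0$ there is a constant $C_\eta$ with the following property. Let $0<\gamma,\varepsilon\le1/C_\eta$ and $P=\gamma^{-2}\ln(1/\varepsilon)$. Let $1\le k\le P/C_\eta$ and $d\ge C_\eta k^C\ln P$. Then there are a finite domain $\mathcal X$, a distribution $\mathcal D$, a concept $c$ and a hypothesis set $\mathcal H$ of VC-dimension at most $d$ for which the following holds.*

*Suppose that, for every $\gamma$-weak learner using $\mathcal H$, a randomized algorithm makes at most $Q$ calls and outputs a $k$-plan of loss at most $\varepsilon$ with probability at least $1/2$. Then*
$$k^{1+\eta}\ln Q\ \ge\ \frac{d\ln(1/\varepsilon)}{C_\eta\,\gamma^2\ln P}.$$
*The algorithm may know $\mathcal X,\mathcal D,c,\mathcal H$, be fully sequential, and use any distributions on $\mathcal X$ and any bag sizes.*

Take $\varepsilon=m^{-0.01}$, which Theorem 1.1 achieves once $m$ is a large multiple of $(d/\gamma^2)^2$. In the range of Theorem 1.2, the two results give
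$$k\ln Q\ \approx\ d\ln m/\gamma^2,$$
up to a factor $k^\eta\ln P$ in the exponent of $Q$ and a polynomial factor in $Q$. Thus (1) also governs the number of reweightings when adaptivity is unlimited.

Two cases are worth singling out.

- For $k=1$, good example weights always exist, but finding them takes $\exp(\Omega(dP/\ln P))$ calls.
- For large $d$, the threshold for efficiency is determined up to a constant factor. Polynomially many calls suffice for $k=\lceil8\gamma^{-2}\ln m\rceil$. For a small enough constant fraction of this value, the number of calls is exponential in $d$.

**Other Related Work.** Breiman [6] conjectured that AdaBoost eventually behaves like a random forest over a stationary law of weightings. Larsen [19] proved that bagging a consistent learner is an optimal PAC learner. The mere existence of a good $1$-plan follows from a familiar kind of Brouwer argument, like the one Mansour, Mohri and Rostamizadeh [21] used for multiple-source adaptation.

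Plans are analogous to sparse correlated equilibria, whose hardness is studied in [11, 1, 15]. Those reductions do not involve sampling noise or VC-dimension, whose interaction determines our exponent. The construction closest to ours is due to Gao, Roghani, Rubinstein and Saberi [14]. They compose hard Sperner instances so that it is hard to find even three colours close together, but their precision is exponentially small in the number of colours. We solve many selection problems jointly, each with $K$ options, and tolerate random noise of order $K^{-\eta}$.

## 2 Upper Bound

Fix a training set $x_1,\dots,x_m$ with $m\ge2$. Let $n=\lceil C_{\rm n}d/\gamma^2\rceil$, and define the margin vector $\mu(D)\in[-1,1]^m$ by $\mu(D)_i=c(x_i)B_n(D)(x_i)$. The standard uniform convergence bound [24] is
$$\mathbb E_{T\sim D^n}\sup_{h\in\mathcal H}|\mathcal L_D(h)-\mathcal L_T(h)|=O(\sqrt{d/n}).$$
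Hence, for a large enough constant $C_{\rm n}$,
$$\langle D,\mu(D)\rangle\ge3\gamma/2\qquad\text{for every }D.\tag{2}$$

AdaBoost updates $D$ using a vote trained on $D$, which limits it to small steps. We update using the vote trained on the *new* distribution, as in Nemirovski's conceptual prox-method [22]. Following [7], we measure the length of a step by its KL divergence.

Let $\rho=(\ln m)/k$. For a positive distribution $D$ and $v\in[-1,1]^m$, let $D^v(i)\propto D(i)e^{-\alpha v_i}$, where $\alpha=\alpha(D,v)$ solves
$$\mathrm{KL}(D^v\,\|\,D)+\alpha\gamma/2=\rho.\tag{3}$$
The derivative of the KL term in $\alpha$ is $\alpha$ times a variance, so the left side is strictly increasing. The solution is therefore unique, lies in $(0,2\rho/\gamma]$, and is continuous in $v$.

Throughout, $\operatorname{clip}$ truncates each coordinate to $[-1,1]$.

> **Algorithm 1.** Let $D_0$ be uniform and $M=e^{2n\rho}(8/\gamma)^{2+4\rho/\gamma}$. For $a=1,\dots,k$, with $D=D_{a-1}$:
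>
> 1. In parallel, draw $T_1,\dots,T_t\sim D^n$ and obtain $h_j=\mathcal W(T_j)$.
> 2. For $v\in[-1,1]^m$, define
> $$\hat\mu(v)_i=\operatorname{clip}\Big(\frac1t\sum_{j=1}^t\min\Big\{M,\frac{(D^v)^n(T_j)}{D^n(T_j)}\Big\}\,c(x_i)h_j(x_i)\Big).$$
> 3. Find $v_a$ with $\hat\mu(v_a)=v_a$. Set $D_a=D^{v_a}$ and $\alpha_a=\alpha(D,v_a)$.
>
> Output $D_1,\dots,D_k$, with bag size $n$ and weights proportional to $\alpha_a$.

The fixed point exists by Brouwer's theorem. Finding it requires no further calls to $\mathcal W$, and we count only calls. The next lemma, proved in Appendix B, shows that one round of bags reveals the votes of all candidate distributions.

**Lemma 2.1.** *For the first value of $t$ in Theorem 1.1, with probability at least $1-\delta/2$, every round satisfies $\|\hat\mu(v)-\mu(D^v)\|_\infty\le\gamma/4$ for all $v$.*

We also use Breiman's margin bound, in the form stated in [7].

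**Theorem 2.2 ([5]).** *With probability at least $1-\delta$ over the training set, every convex combination $g$ of $\mathcal H$ with all training margins at least $\gamma$ has loss $O\big((d\ln(m)\ln(m/d)+\ln(1/\delta))/(\gamma^2m)\big)$.*

*Proof of Theorem 1.1.* Let $Z_a$ be the normalizer of $D_a$, so that
$$-\ln Z_a=\mathrm{KL}(D_a\|D_{a-1})+\alpha_a\langle D_a,v_a\rangle.$$
On the event of Lemma 2.1 we have $\|v_a-\mu(D_a)\|_\infty\le\gamma/4$. By (3) and then (2),
$$\ln\frac{D_a(i)}{D_{a-1}(i)}=\rho+\alpha_a\big(\langle D_a,v_a\rangle-\gamma/2-v_a(i)\big)\ge\rho+\alpha_a\big(\gamma/2-\mu(D_a)_i\big).$$
Summed over $a$, the left side is at most $\ln m=k\rho$. Hence $\sum_a\alpha_a\mu(D_a)_i\ge(\gamma/2)\sum_a\alpha_a$ for every $i$, and Theorem 2.2 bounds the loss. The case $k\ge8\gamma^{-2}\ln m$ is in Appendix B. ∎

## 3 Overview of the Lower Bound

The full proof is in Appendix C. As in [12, 20, 7], the hypotheses behave like coins with bias $\Theta(\gamma)$ towards the correct label, so an accurate vote must spread its weight over $\Omega(P)$ coins.

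We split the domain into groups, each with $\Theta(P)$ coins. A hypothesis chooses one coin per group, so VC-dimension $d$ allows about $d/\ln P$ groups. We divide each group's coins into *blocks* of size $K$, a large multiple of $k$. The weak learner selects a good coin in every block, and then uses a random block in every group.

Suppose the selection is *stable*, meaning that independent bags from the same distribution lead to the same coins. A $k$-plan then uses only $k$ coins per block, which is too few. By Theorem 1.1, no selection rule is stable for every distribution. We build one whose unstable distributions reveal an approximate fixed point of a hard Brouwer function. The dimension of that function is close to the number of blocks, which is roughly $dP/k$.

The first step is an *arbiter*. This is a Lipschitz map that solves many selection problems at once and makes a deterministic choice in a constant fraction of them. It breaks ties using the displacement of the Brouwer function, which is large away from approximate fixed points.

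With $q$ options per problem, the arbiter has Lipschitz constant $q^{O(1)}$. Using it directly with $q=K$ would lose a large power of $k$. We therefore select in $r$ stages, each with $q=K^{O(1/r)}$ options. The Lipschitz constants of the stages still multiply, but we show that the sampling noise does not. Each stage reads averages over small pseudorandom sets of blocks, and these averages cancel the first-order noise of all earlier stages. What remains is quadratic and hence negligible.

Finally, bags too small for a stable selection are answered by random hypotheses that overfit them, as in [18].

## 4 Conclusion

The tradeoff that governs the rounds of parallel Boosting also governs, up to small factors, the number of reweightings from which bagging yields a strong learner. It remains open to remove the factor $k^\eta\ln P$ and the assumption that $d$ is at least polynomial in $k$. Our hard weak learner is adversarial, and natural learners may admit good $1$-plans that are easy to find.

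## A Auxiliary Results

We write $\operatorname{avg}$ for a uniform average and $\Delta_q$ for the set of probability vectors on $[q]$.

**Claim A.1.** *Let $z$ be a vector of independent signs with mean vector $\beta$. Suppose $\beta$ and $\beta'$ have entries in $[-\frac12,\frac12]$. Then for every $a\ne0$,*
$$\Pr[\langle a,z\rangle<\langle a,\beta'\rangle]\ge\exp(-9-16\|\beta-\beta'\|_2^2).$$

*Proof.* Let $\Pr'$ be the product law with mean $\beta'$, and let $X=\langle a,z-\beta'\rangle$. Under $\Pr'$ each summand has kurtosis at most $3$, so $\mathbb E'X^4\le3(\mathbb E'X^2)^2$. Hölder's inequality gives $\mathbb E'|X|\ge(\mathbb E'X^2/3)^{1/2}$. Since $X$ is centred, Cauchy–Schwarz then gives $\Pr'[X<0]\ge1/12$.

By data processing,
$$\tfrac1{12}\ln\frac1{\Pr[X<0]}-\ln2\le\mathrm{KL}({\Pr}'\|\Pr)\le\tfrac43\|\beta-\beta'\|_2^2.\qquad∎$$

**Claim A.2.** *For $\gamma\le1/4$ and $n_0\ge2$ there is a finite list $\mathcal Z'$ of vectors in $\{-1,1\}^{J'}$, with $\ln J'=O(\gamma^2n_0+\ln n_0)$, such that:*

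1. *in every bag of at most $n_0$ list entries, some coordinate has average at least $2\gamma$;*
2. *for every $a\ne0$, at least an $e^{-10}$ fraction of the entries $z'$ have $\langle a,z'\rangle<0$.*

*Proof.* Draw $C'J'$ uniform vectors, for a large constant $C'$. Homogeneous halfspaces have VC-dimension $J'$, so Claim A.1 and uniform convergence give (2) with probability at least $2/3$.

For a fixed bag, Claim A.1 shows that each coordinate independently satisfies (1) with probability at least $e^{-9-64\gamma^2n_0}$. There are at most $(C'J'+1)^{n_0}$ bags. If $J'$ is a large constant times $(n_0e^{64\gamma^2n_0})^2$, a union bound gives (1) with probability at least $2/3$. ∎

Let $\operatorname{gap}(y)$ be the difference between the two largest entries of $y$. It is $2$-Lipschitz in $\|\cdot\|_\infty$. The next claim is a finite version of stabilization by shared random perturbations [17, 9].

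**Claim A.3.** *Let $K\ge2$, $0<\delta\le1/16$ and $u=\delta/(2\ln(K/\delta))$. For every integer $M\ge\delta^{-2}K\ln(4/u)$ there is a list of $M$ vectors $\omega\in[0,1]^K$ such that, for every $y\in\mathbb R^K$, at most $3\delta M$ of them have $\operatorname{gap}(y+\omega)<u$.*

*Proof.* Let $\omega$ have independent exponential entries with rate $\ln(K/\delta)$. By memorylessness, each index wins in $y+\omega$ by at least $2u$ with at least $e^{-\delta}$ times the probability that it wins. Thus $\Pr[\operatorname{gap}(y+\omega)<2u]\le\delta$. Truncating the entries at $1$ raises this probability to at most $2\delta$.

It suffices to treat $y\in[-2,0]^K$. Indeed, subtracting the maximum and raising smaller entries to $-2$ does not affect whether the gap is below $u$. This cube has a $u/2$-net of size at most $(4/u)^K$. Draw $M$ independent truncated vectors. By Hoeffding's inequality, with positive probability every net point has gap below $2u$ for at most $3\delta M$ of them. The Lipschitz bound extends the conclusion to all $y$. ∎

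**Claim A.4.** *Let $r,N,F$ be positive integers with $F\ge16r^3/\theta^2$. There are maps $v_1,\dots,v_r\colon[FN]\to[N]$, each exactly $F$-to-one, such that for all $a_1,\dots,a_r\colon[N]\to[-1,1]$,*
$$\Big|\operatorname{avg}_b\prod_\ell a_\ell(v_\ell(b))-\prod_\ell\operatorname{avg}_va_\ell(v)\Big|\le\theta.\tag{4}$$

*Proof.* Choose all values independently and uniformly, and let $\theta'=\theta/(r+1)$. By multilinearity it suffices to consider sign-valued $a_\ell$. Since $2\cdot2^{rN}e^{-FN\theta'^2/2}<1$, some choice satisfies (4) with $\theta'$ in place of $\theta$.

Taking all but one $a_\ell$ equal to $1$ shows that each map can be made $F$-to-one by changing at most a $\theta'/2$ fraction of its values. These changes add at most $r\theta'$ to the error. ∎

## B Detailed Proofs

*Proof of Lemma 2.1.* Fix a round and condition on the past. Let $W=(D^v)^n(T)/D^n(T)$. Before clipping, the bias of $\hat\mu(v)_i$ is at most $\Pr_{T\sim(D^v)^n}[W>M]$.

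Let $X=\ln(D^v(i)/D(i))$ for $i\sim D^v$. Then $|X|\le4\rho/\gamma$, $\mathbb EX\le\rho$ and $\mathbb Ee^{-X}=1$. Put $\lambda=1/(2+4\rho/\gamma)$. The inequality $x^2/(2+|x|)\le x+e^{-x}-1$ gives
$$\mathbb Ee^{\lambda X}\le1+\lambda\mathbb EX+\lambda^2\mathbb EX^2\le1+2\lambda\mathbb EX\le e^{2\lambda\rho}.$$
By Markov's inequality, the bias is at most $M^{-\lambda}e^{2\lambda n\rho}=\gamma/8$.

Each function $T\mapsto\min\{M,W\}$ is a fixed monotone function of a linear form in the $m$ multiplicities of $T$. These functions therefore have pseudo-dimension at most $m$, and Rademacher complexity $O(M\sqrt{m/t})$ [10]. Multiplying by the sign $c(x_i)h(x_i)$ leaves the Rademacher complexity unchanged.

By McDiarmid's inequality and a union bound over $i$ and the rounds, all sampling errors are at most $\gamma/8$ with probability $1-\delta/2$, for
$$t=O\big(M^2\gamma^{-2}(m+\ln(k/\delta))\big).$$
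Finally, $M=O(\gamma^{-2})e^{O(n\rho)}$. ∎

*Proof of Theorem 1.1 for $k\ge8\gamma^{-2}\ln m$.* Start from the uniform distribution $D_1$. In round $a$, average $O(\gamma^{-2}\ln(km/\delta))$ hypotheses trained on bags from $D_a$ to obtain $v_a$ with $\|v_a-\mu(D_a)\|_\infty\le\gamma/4$. Set $D_{a+1}\propto D_ae^{-\gamma v_a/2}$. The multiplicative weights bound and (2) give
$$\operatorname{avg}_av_a(i)\ge\operatorname{avg}_a\langle D_a,v_a\rangle-\frac\gamma4-\frac{2\ln m}{\gamma k}\ge\frac{3\gamma}4.$$
So the plan with equal weights has margins at least $\gamma/2$. ∎

## C Lower Bound

For a finite family $y=(y_v)$ of numbers or vectors, define the norm
$$\|y\|=\big(\operatorname{avg}_v\|y_v\|_\infty^2\big)^{1/2}.$$
We use the query form of Rubinstein's hardness theorem for Euclidean fixed points [23, Sections 3–4], which builds on [16, 2].

**Theorem C.1 ([23]).** *There are constants $\Lambda_0$ and $\varepsilon_0,c_0\in(0,1)$ such that the following holds for all large $N$. Consider a randomized algorithm with oracle access to a map $f\colon[-1,1]^N\to[-1,1]^N$ that is $\Lambda_0$-Lipschitz in $\|\cdot\|$. If, for every such $f$, it finds a point $p$ with $\|f(p)-p\|\le\varepsilon_0$ with probability at least $2/3$, then it makes at least $2^{c_0N}$ queries.*

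Call such a point a *solution*. A computation *meets a solution* if it evaluates $f$ at one.

In this appendix, $r\ge2$ is an integer, $\kappa=\varepsilon_0^2/16$ and $\delta=\kappa^r/16$. Constants in $O_r$ and $\Omega_r$ depend only on $r$. Theorem 1.2 is a consequence of the following selection rule.

**Theorem C.2.** *There are a universal constant $C_2$ and constants $A_r$ such that, for every $K\ge2$, some integer $F\le A_rK^{C_2/r}$ has the following property. For every $N$ and every $f$ as above, there is a map $\nu\colon(\mathbb R^K)^{FN}\to\Delta_K^{FN}$, computed with $O_r(\ln K)$ oracle calls to $f$, that satisfies (a) and (b).*

*(a) Each $\nu(y)_b$ is supported on indices $i$ with $y_b(i)\ge\max y_b-1$.*

*(b) Let $y=Y_1+\dots+Y_n$ have independent, finitely supported summands with*
$$\mathbb E\|y-\mathbb Ey\|^2\le\frac1F\qquad\text{and}\qquad\operatorname{avg}_b\|Y_{t,b}\|_\infty\le\frac1{A_rK^{C_2}\sqrt n}\ \text{ always}.\tag{5}$$
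*If computing $\nu(y)$ meets a solution with probability at most $1/4$, then there are fixed indices $i_b$ with $\mathbb E\operatorname{avg}_b\nu(y)_b(i_b)\ge4\delta$.*

### C.1 Proof of Theorem 1.2

**Parameters.** Fix $r\ge\max\{2,2C_2/\eta\}$. Let $C_3$, and then $C_4$, be large universal constants. Set
$$K=\lceil256k/\delta^2\rceil,\qquad R=\lfloor P/(16K)\rfloor,\qquad J=RK,\qquad n_0=\lfloor d/(C_3\gamma^2)\rfloor.$$
Take $F$ from Theorem C.2. Let $G$ be the largest multiple of $F$ not exceeding $d/(C_4F\ln P)$, and let $N=GR/F$. For large enough $C$ and $C_\eta$, the hypotheses of Theorem 1.2 ensure that
$$\frac P{32}\le J\le\frac P{16}\qquad\text{and}\qquad G\ge\frac d{2C_4F\ln P}\ge\frac1\delta.$$

**The instance.** Let $\mathcal Z=\{z\in\{-1,1\}^J:\operatorname{avg}_iz_i\ge4\gamma\}$, and take $\mathcal Z'$ from Claim A.2.

1. The domain is $\mathcal X=[G]\times\mathcal Z\times\mathcal Z'$. We call $j$ the *group* of the point $(j,z,z')$.
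2. Under $\mathcal D$ the three coordinates are independent, and $j$ and $z'$ are uniform. The vector $z$ consists of independent signs of mean $8\gamma$, conditioned on $z\in\mathcal Z$.
3. The concept is $c\equiv1$. Multiplying all hypotheses by another concept gives the same result for that concept.
4. For each choice of *coins* $(i_1,\dots,i_G)\in[J]^G$, the set $\mathcal H$ contains the hypothesis $(j,z,z')\mapsto z_{i_j}$. It also contains the $J'$ coordinates of $z'$.

Both $J^G$ and $J'$ are at most $2^{d-1}$, so the VC-dimension is at most $d$.

**The weak learner $\mathcal W_f$.** On a uniformly weighted bag of size at most $n_0$, it returns a coordinate given by Claim A.2(1), which has advantage at least $\gamma$.

On any other input, with distribution $D$, it gives coin $i$ of group $j$ the score
$$y_j(i)=\frac G{2\gamma}\,\mathbb E_{(j',z,z')\sim D}\big[\mathbf 1\{j'=j\}\,z_i\big].$$
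Divide each group's coins into $R$ blocks of size $K$. There are $GR=FN$ blocks, so we may apply $\nu$ to the scores. Let $\pi^0_j\in\Delta_J$ be the law of a coin drawn from $\nu(y)_b$, for a uniformly random block $b$ of group $j$.

The vertices of $\Delta_J^G$ are hypotheses. Their correlation with $c$ under $D$ extends to the linear function $\operatorname{cor}(\pi)=2\gamma\operatorname{avg}_j\langle\pi_j,y_j\rangle$. The average score is at least $2$ by the definition of $\mathcal Z$, so Theorem C.2(a) gives $\operatorname{cor}(\pi^0)\ge2\gamma$.

Write $\pi^0$ as the mean of a random vertex of the polytope
$$\{\pi\in\Delta_J^G:\operatorname{cor}(\pi)=\operatorname{cor}(\pi^0)\}.$$
Such a vertex lies on an edge of $\Delta_J^G$. The weak learner returns an endpoint of that edge with the larger correlation, so its answer always has advantage at least $\gamma$.

Moving along an edge affects only one group. Hence, for any sets $I_j\subseteq[J]$, the returned coins satisfy
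$$\operatorname{avg}_j\Pr[i_j\in I_j]\ge\operatorname{avg}_j\pi^0_j(I_j)-1/G.\tag{6}$$

**Lemma C.3.** *Every $k$-plan for $\mathcal W_f$ with loss at most $\varepsilon$ has a component $a$ such that running $\mathcal W_f$ on $T\sim D_a^{n_a}$ meets a solution with probability greater than $1/4$.*

*Proof.* Suppose not. We first verify (5) for a component with bag size $n>n_0$.

The score vector is a sum of $n$ independent terms $Y_t$. Each has entries $\pm G/(2\gamma n)$ in one group and zeros elsewhere. Thus $\operatorname{avg}_b\|Y_{t,b}\|_\infty=1/(2\gamma n)$. Since $\gamma\sqrt n\ge\sqrt{d/C_3}$, the second condition follows from the assumption on $d$.

Symmetrization and the maximal inequality for $K$ subgaussian variables give
$$\mathbb E\|y_b-\mathbb Ey_b\|_\infty^2\le O(\ln K)\sum_t\mathbb E\|Y_{t,b}\|_\infty^2.$$
The average over $b$ is $O(G\ln K/(\gamma^2n))$. This is at most $1/F$ by the choice of $C_4$, which is the first condition.

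By Theorem C.2(b) and (6), this component has a set of $R$ coins in each group whose probability, averaged over groups, is at least $4\delta-1/G\ge2\delta$. Let $I_j$ be the union of these sets over all components with large bags, so $|I_j|\le Rk$. The vote of the plan has the form
$$g(j,z,z')=\bar w\langle\pi_j,z\rangle+(1-\bar w)\langle\pi',z'\rangle,$$
where $\bar w$ is the total weight of these components and $\pi_j,\pi'$ are probability vectors.

If $\bar w>0$, then $\operatorname{avg}_j\pi_j(I_j)\ge2\delta$, so at least a $\delta$ fraction of the groups have $\pi_j(I_j)\ge\delta$. Fix such a group. Apply Claim A.1 with $\beta\equiv8\gamma$, obtaining $\beta'$ by subtracting $8\gamma/\delta$ on $I_j$. This is allowed when $\gamma\le\delta/16$. We have $\langle\pi_j,\beta'\rangle\le0$ and
$$16\|\beta-\beta'\|_2^2\le1024\gamma^2Rk/\delta^2\le4\gamma^2J.$$
Before conditioning, Hoeffding's inequality gives $\Pr[z\notin\mathcal Z]\le e^{-8\gamma^2J}$. So, for small enough $\varepsilon$,
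$$\Pr_{\mathcal D}[\langle\pi_j,z\rangle<0]\ge e^{-9-4\gamma^2J}-e^{-8\gamma^2J}\ge e^{-10}\varepsilon^{1/4}.$$

If $\bar w<1$, then independently $\langle\pi',z'\rangle<0$ with probability at least $e^{-10}$, by Claim A.2(2). In all cases the loss is at least $\delta e^{-20}\varepsilon^{1/4}>\varepsilon$, a contradiction. ∎

**The reduction.** Given oracle access to $f$, run the assumed algorithm with $\mathcal W_f$. Then run $\mathcal W_f$ on one fresh bag from each component of the resulting plan. By Lemma C.3, this meets a solution with probability at least $1/8$. Solutions are recognized when they are evaluated, so nine repetitions find one with probability at least $2/3$. Theorem C.1 gives
$$(Q+k)\cdot O_r(\ln K)\ge2^{c_0N}.$$
By the assumption on $d$, the number $N\ge G/F$ exceeds any required constant multiple of $\ln(2k)$. Therefore
$$\ln Q=\Omega(N)=\Omega\Big(\frac{dP}{F^2K\ln P}\Big)=\Omega_r\Big(\frac{dP}{k^{1+\eta}\ln P}\Big).\qquad∎$$

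### C.2 The Arbiter

To prove Theorem C.2, we first turn $f$ into a tie-breaking rule. Like the PURIFY gate of [8], the rule forces some of its outputs to be pure.

**Lemma C.4.** *There is a universal constant $C_1$ such that, for $q=2^L\ge2$ and $0<\tau\le1$, some map $\mathsf A\colon(\mathbb R^q)^N\to\Delta_q^N$, computed with $O(L)$ calls to $f$, satisfies:*

1. *$\mathsf A(s)_v$ is supported on indices $i$ with $s_v(i)\le\min s_v+\tau$;*
2. *$\mathsf A$ is $(q^{C_1}/\tau)$-Lipschitz;*
3. *unless the computation meets a solution, at least $\kappa N$ of the $\mathsf A(s)_v$ are point masses.*

*Proof.* Define
$$\zeta(p)=2\operatorname{clip}\big(2(p-f(p))/\varepsilon_0\big).$$
This map is $O(1)$-Lipschitz, and $p_v\zeta(p)_v\ge0$ whenever $|p_v|=1$. If $p$ is not a solution, then at least $2\kappa N$ coordinates have $|\zeta(p)_v|=2$. Otherwise we would have $\|p-f(p)\|^2\le8\kappa+\varepsilon_0^2/4<\varepsilon_0^2$.

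Identify $[q]$ with the leaves of a binary tree of depth $L$. A *state* assigns a number in $[-1,1]$ to each internal node. A node is *settled* if its value is $+1$ (right) or $-1$ (left). Follow the settled nodes from the root. If the path reaches a leaf, the state is *finished*. Otherwise the path ends at an unsettled node, the *front*.

On states whose front value lies in $[-\frac12,\frac12]$, let $\psi$ be that value. Two such states with different fronts differ by at least $1/2$ at the last common node of their paths. So $\psi$ is $2$-Lipschitz in $\|\cdot\|_\infty$. Extend it to all states with the same Lipschitz constant, by McShane's theorem.

For each $v\in[N]$, initialize a state $\sigma_v$ by giving each node the value
$$\operatorname{clip}\Big(\frac L\tau\big(\min_{\text{left subtree}}s_v-\min_{\text{right subtree}}s_v\big)\Big).$$
Repeat the following step $\lceil L/\kappa\rceil$ times. Set $p_v=\operatorname{clip}(6\psi(\sigma_v))$ for all $v$, and then replace every entry $x$ of $\sigma_v$ by $\operatorname{clip}(6x+\zeta(p)_v)$.

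Finally, let $\mathsf A(s)_v$ be the law of the leaf reached by a walk from the root that turns right at a node of value $x$ with probability $(1+x)/2$.

Settled nodes keep their values, so the walk never turns against an initially settled node. Each turn therefore raises the subtree minimum by at most $\tau/L$, which proves (1).

The initialization is $(2L/\tau)$-Lipschitz, each step is $O(1)$-Lipschitz, and the output map is $L$-Lipschitz. This proves (2).

For (3), suppose $\sigma_v$ has front value $x$ and $|\zeta(p)_v|=2$.

- If $|x|<1/6$ or $|x|>1/2$, then $|6x+\zeta(p)_v|\ge1$.
- Otherwise $p_v=\operatorname{sign}(x)$, so $\zeta(p)_v$ has the sign of $x$ and the same inequality holds.

In both cases the front becomes settled. Suppose no solution is met and fewer than $\kappa N$ states finish. Then every step lengthens at least $\kappa N$ paths. Their total length reaches $LN$, so all states finish, a contradiction. ∎

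### C.3 Proof of Theorem C.2

**Construction.** Take $u$ from Claim A.3, and let $q$ be the least power of two with $q^r\ge\delta^{-2}K\ln(4/u)$. Then $q=O_r(K^{2/r})$. Take a list of $q^r$ perturbations $\omega$ from that claim, indexed by $[q]^r$. Set
$$\tau=\frac\delta r,\qquad\Lambda=\frac{q^{C_1}}\tau,\qquad\xi=\frac\delta{8\Lambda r^2q^3},\qquad\theta=\xi^8,\qquad F=\Big\lceil\frac{16r^3}{u^2\theta^2}\Big\rceil.$$
Thus $F=O_r(K^{C_2/r})$ for a universal $C_2$. Take $v_1,\dots,v_r$ from Claim A.4.

For each block $b$, define a penalty $\phi_b(\omega)$ by truncating $2-2\operatorname{gap}(y_b+\omega)/u$ to $[0,1]$. It equals $1$ when the gap is at most $u/2$, and it is $(4/u)$-Lipschitz in $y_b$. Its average over the list is at most $3\delta$. Extend $\phi_b$ multilinearly from $[q]^r$ to $(\mathbb R^q)^r$.

Let $U\in\Delta_q$ be uniform. For $\ell=1,\dots,r$ in turn, define
$$s^\ell_v(i)=\operatorname*{avg}_{b:\,v_\ell(b)=v}\phi_b\big(\lambda^1_{v_1(b)},\dots,\lambda^{\ell-1}_{v_{\ell-1}(b)},e_i,U,\dots,U\big),\qquad\lambda^\ell=\mathsf A(s^\ell).\tag{7}$$
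Let $\nu(y)_b$ be the law of $\arg\max(y_b+\omega)$, with ties broken in a fixed way, when the index of $\omega$ is drawn from $\bigotimes_\ell\lambda^\ell_{v_\ell(b)}$. This uses $O_r(\ln K)$ calls to $f$. Part (a) holds because $\omega\in[0,1]^K$. We prove (b) in four steps.

**Step 1: many blocks have a clear winner.** Call $b$ *firm* if all $r$ distributions $\lambda^\ell_{v_\ell(b)}$ are point masses and the resulting $\omega$ has $\operatorname{gap}(y_b+\omega)>u/2$.

By Lemma C.4(1), replacing $U$ by $\lambda^\ell$ in slot $\ell$ raises the average penalty by at most $\tau$. The final average penalty is thus at most $4\delta$. If no solution is met, Lemma C.4(3) and (4) show that at least a $\kappa^r-\theta$ fraction of the blocks have $r$ point masses. In that case, the fraction of firm blocks is at least $\kappa^r-\theta-4\delta\ge11\delta$.

**Step 2: scalar statistics concentrate.** Regard the $\lambda^\ell$ as functions of the family of tables $\phi=(\phi_b)$. By Jensen's inequality and the regularity of the maps $v_j$,
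$$\|s^\ell-s'^\ell\|\le\|\phi-\phi'\|+q\sum_{j<\ell}\|\lambda^j-\lambda'^j\|.$$
So every $\lambda^\ell$ is $\Gamma$-Lipschitz in $\phi$, where $\Gamma=(rq\Lambda)^r=O_r(K^{2C_1+2})$. We claim that
$$\operatorname{Var}\Psi(\phi)\le\theta^2\quad\text{for every real $\Gamma$-Lipschitz function }\Psi.\tag{8}$$

Penalties lie in $[0,1]$. Hence, by (5), changing $h$ of the summands $Y_t$ gives
$$\|\phi-\phi'\|^2\le\operatorname{avg}_b\|\phi_b-\phi'_b\|_\infty\le\frac{8h}{uA_rK^{C_2}\sqrt n}.$$
Let $\Psi_0$ be a median of $\Psi$, and let $h$ be the Hamming distance from $(Y_t)$ to the event $\{\Psi\le\Psi_0\}$. The Efron–Stein inequality gives $\operatorname{Var}h\le n/2$. Since $\Pr[h=0]\ge1/2$, it follows that $\mathbb Eh\le\sqrt n$. Therefore
$$\mathbb E(\Psi-\Psi_0)_+^2\le\frac{8\Gamma^2}{uA_rK^{C_2}}.$$
The negative part is bounded in the same way. This proves (8) for large enough $C_2$ and $A_r$.

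**Step 3: noise does not accumulate.** Let $E^\ell=\lambda^\ell-\mathbb E\lambda^\ell$. We show by induction on $\ell$ that
$$\mathbb E\|E^\ell\|^2\le\xi^2.\tag{9}$$
Let $\bar\phi$ be the penalties at the score vector $\mathbb Ey$. Define the deterministic vector $\bar s^\ell$ by (7), using $\bar\phi$ and the means $\mathbb E\lambda^j$. Call $(\mathbb E\|X\|^2)^{1/2}$ the *size* of a random family $X$.

Fix $i\in[q]$. In $s^\ell_v(i)-\bar s^\ell_v(i)$, first replace $\phi$ by $\bar\phi$, and then telescope twice in the slots $j<\ell$. This produces three kinds of terms.

*The replacement error.* By (5), its size is at most $4/(u\sqrt F)\le\theta$.

*Linear terms.* There are at most $rq$ of these, one for each $j<\ell$ and $i'\in[q]$. Each has the form
$$\Xi_v=\operatorname*{avg}_{b:\,v_\ell(b)=v}a_bX_{v_j(b)},\qquad X_v=E^j_v(i'),$$
with deterministic coefficients $a_b\in[0,1]$. We compare local and global correlations, an idea familiar from rounding on expanders [3]. Observe that
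$$\mathbb E\|\Xi\|^2=\operatorname{avg}_ba_b\,\mathbb E[X_{v_j(b)}\Xi_{v_\ell(b)}].$$
Let $(X',\Xi')$ be an independent copy of $(X,\Xi)$. Cauchy–Schwarz and then (4) give
$$\big(\mathbb E\|\Xi\|^2\big)^2\le\mathbb E\operatorname{avg}_b(XX')_{v_j(b)}(\Xi\Xi')_{v_\ell(b)}\le\mathbb E\big|\operatorname{avg}_vX_vX'_v\big|+\theta.$$
For fixed $X'$, the last average is centred and $\Gamma$-Lipschitz in $\phi$. By (8), the right side is at most $2\theta$. So each linear term has size at most $(2\theta)^{1/4}\le2\xi^2$.

*Quadratic terms.* There is one for each pair $j<j'<\ell$. It has $E^j$ and $E^{j'}$ in two slots and probability vectors in the others. The contribution of block $b$ is therefore at most $q^2\|E^j_{v_j(b)}\|_\infty\|E^{j'}_{v_{j'}(b)}\|_\infty$ in absolute value. By Jensen's inequality and (4), the squared size of the term is at most
$$q^4\big(\mathbb E[\|E^j\|^2\|E^{j'}\|^2]+\theta\big)\le q^4(\xi^4+4\theta^2+\theta)\le4q^4\xi^4.$$
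Here we used the induction hypothesis, and bounded the covariance by applying (8) to the $2\Gamma$-Lipschitz functions $\|E^j\|^2$ and $\|E^{j'}\|^2$.

The sizes of all terms add up to at most $4r^2q^2\xi^2$. Summing over $i$, the family $s^\ell-\bar s^\ell$ has size at most $4r^2q^3\xi^2$. Hence $\lambda^\ell-\mathsf A(\bar s^\ell)$ has size at most $4\Lambda r^2q^3\xi^2\le\xi/2$. Centring at most doubles the size, which proves (9).

**Step 4: winners persist.** Let $y'$ be an independent copy of $y$. For a block $b$ that is firm for $y$, let $i_b(y)$ be its winner. Define $i_b(y)$ arbitrarily for the other blocks.

If $b$ is firm and $\|y_b-y_b'\|_\infty<u/4$, the same perturbation gives the same winner for $y'$. Thus every firm block satisfies
$$\nu(y')_b(i_b(y))\ge1-\sum_\ell\big\|\lambda^\ell_{v_\ell(b)}-\lambda'^\ell_{v_\ell(b)}\big\|_\infty-\frac4u\|y_b-y'_b\|_\infty.$$
By (9) and (5), the subtracted terms have expected average at most $2r\xi+2\theta\le\delta$ over all blocks. No solution is met with probability at least $3/4$, so Step 1 yields
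$$\mathbb E\operatorname{avg}_b\nu(y')_b(i_b(y))\ge\tfrac34\cdot11\delta-\delta\ge4\delta.$$
Fixing a suitable value of $y$ gives the indices required in (b). ∎
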